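# Convex Risk Minimization and Distribution-Free Probability Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives distribution-free guarantees for the conditional probability models produced by convex risk minimization over linear classes. The model may be misspecified and a minimizer need not exist. First, we characterize the differentiable losses for which minimizing the population risk selects a unique model, with a rate that depends only on the loss. For the logistic and exponential losses this rate is the square root of the excess risk. Second, we show that *empirical* risk minimization finds the optimal model of a nearby distribution. For these two losses, both the error and the Hellinger distance to the true distribution are $O(\sqrt{k\ln(en/k)/n})$, where $k$ is the rank of the data matrix and the constants are universal. Third, we determine exactly when empirical risk minimization converges with countably many features, and identify its limit.

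## 1 Introduction

Logistic regression and boosting fit a real-valued predictor by minimizing a convex loss, and then read off label probabilities through a link function. The weights may diverge, since the infimum need not be attained. Telgarsky, Dudík and Schapire (2015), henceforth TDS, proved that the probabilities converge nonetheless. Their population theorem covers a restricted class of smooth losses, with a rate that depends on the distribution and the features. Their empirical theorem also requires finitely many features, and its constants and minimum sample size depend on the distribution. Three questions remain.

**(Q1)** Which losses force the probabilities to converge, and how fast?

**(Q2)** What does empirical risk minimization guarantee at a given sample size, for every distribution?

**(Q3)** When does it converge if there are infinitely many features, and to what?

This paper answers all three.

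**Main results.** Let $\mu$ be a distribution on $\mathcal Z=\mathcal X\times\{-1,+1\}$, let $\mathcal H$ be a set of measurable functions $h:\mathcal X\to[-1,1]$, and let $W$ be the space of absolutely summable weights on $\mathcal H$. A *classification loss* is a convex nondecreasing $\ell:\mathbb R\to\mathbb R_+$ with $\ell(0)>0$ and $\inf\ell=0$. Define
$$(Aw)(x,y)=-y\sum_h w[h]h(x),\qquad \mathcal R(w)=\int\ell(Aw)\,d\mu,\qquad \mathcal E(w)=\mathcal R(w)-\inf_{v\in W}\mathcal R(v).$$
The empirical versions, for an i.i.d. sample $z_1,\dots,z_n$, are $\hat{\mathcal R}_n$ and $\hat{\mathcal E}_n$. For differentiable $\ell$, the link and the probability model are
$$\phi(r)=\frac{\ell'(r)}{\ell'(r)+\ell'(-r)},\qquad \eta_w=\phi(-Aw).$$
Errors are measured in the $L_2(\mu)$ norm $\|\cdot\|_\mu$, which dominates the $L_1(\mu)$ norm used by TDS.

Call a differentiable classification loss *admissible* if $\phi$ is constant on every interval on which $\ell$ is affine. This includes all strictly convex ones, as well as the squared hinge and modified Huber losses. With $B(r,s)=\ell(r)-\ell(s)-\ell'(s)(r-s)$, set
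$$\Psi(\varepsilon)=\sup\Big\{\sqrt{\mathbb E(\phi(r)-\phi(s))^2}\ :\ \mathbb E B(r,s)\le\varepsilon\Big\},$$
where the supremum is over finitely supported random pairs $(r,s)\in\mathbb R^2$. The first result answers **(Q1)**.

**Theorem 1.** *Let $\ell$ be a differentiable classification loss.*

*(i) If $\ell$ is admissible, then $\Psi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. For every $\mu$ and $\mathcal H$ there is a $\mu$-a.e. unique conditional probability model $\bar\eta_\mu$ with*
$$\|\eta_w-\bar\eta_\mu\|_\mu\le\Psi(\mathcal E(w))\qquad\text{for all }w\in W.$$

*(ii) Part (i) remains true when $W$ is replaced by any nonempty convex subset. In that generality, every nondecreasing function that can replace $\Psi$ is at least $\Psi$ on $(0,\infty)$.*

*(iii) If $\ell$ is not admissible, some problem with $|\mathcal H|=2$ has two risk minimizers whose models differ with positive probability.*

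*(iv) The logistic loss has $\Psi(\varepsilon)\le\sqrt{\varepsilon/2}$, and the exponential loss has $\Psi(\varepsilon)\le1.07\sqrt\varepsilon$.*

For these two losses, the bound constructed by TDS decays no faster than $1/\sqrt{\ln(1/\varepsilon)}$ when the optimal risk is positive. Explicit rates were known when the target is the true conditional probability (Zhang, 2004; Mey and Loog, 2019), and $\Psi$ is modeled on the calibration functions of Bartlett et al. (2006). With finitely many features, square-root rates for specific losses can also be derived from Pythagorean inequalities (Collins et al., 2002; Csiszár and Matúš, 2012). Theorem 1 adds the exact class of losses and the optimal modulus, in any dimension.

For **(Q2)**, no distribution-free bound on the distance from an empirical minimizer to $\bar\eta_\mu$ can tend to zero, even with one feature (Proposition 6). There is, however, a bound on what numerical analysts call the backward error: the output nearly solves a nearby problem. Call a probability measure $\nu$ a *reweighting* of $\mu$ if it has a density $d\nu/d\mu$ bounded above and away from zero. Let $\mathrm{Hel}(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and define the observable quantities
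$$k=\max\Big\{1,\ \operatorname{rank}\big(h(x_i)\big)_{i\le n,\,h\in\mathcal H}\Big\},\qquad \Delta=\sqrt{\frac{k\ln(en/k)+\ln(1/\delta)}{n}}.$$

**Theorem 2.** *Let $\ell$ be admissible and $\mathcal H$ finite or countable. Let $\mu$, $n\ge1$ and $\delta\in(0,1)$ be arbitrary. With probability at least $1-\delta$, there is a reweighting $\nu$ with $\mathrm{Hel}(\mu,\nu)\le3\Delta$ such that every $w\in W$ satisfies*
$$\|\eta_w-\bar\eta_\nu\|_\mu\le 2\Psi\big(\hat{\mathcal E}_n(w)\big)+6\Psi\big(\ell(0)k/n\big)+13\Delta.\tag{1}$$
*For the logistic and exponential losses, the right side is at most $3\sqrt{\hat{\mathcal E}_n(w)}+20\Delta$.*

The measure $\nu$ depends on the sample but not on $w$. No norm, margin, curvature or minimum sample size appears.

Finite-sample analyses of logistic regression since TDS typically assume a finite minimizer and a regular design (Ostrovskii and Bach, 2021; Chardon et al., 2024). The closest result without design assumptions is due to Chardon et al. (2026, Proposition 2.1): if the logistic model is correct with parameter $w^*$, then $\hat{\mathcal E}_n(w^*)\le\Delta^2$ with probability at least $1-\delta$. In that case Lemmas 8 and 10 below give $\|\eta_w-\eta_{w^*}\|_\mu\le\sqrt{2\hat{\mathcal E}_n(w)}+12\Delta$ with probability at least $1-2\delta$. Theorem 2 reaches the scale $\Delta$ without any assumption on the labels.

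Returning from $\bar\eta_\nu$ to $\bar\eta_\mu$ costs a local form of the modulus of continuity of Donoho and Liu (1991),
$$\omega_\mu(t)=\sup\{\|\bar\eta_\nu-\bar\eta_\mu\|_\mu:\ \nu\text{ a reweighting},\ \mathrm{Hel}(\mu,\nu)\le t\}.$$
The same function limits every estimator.

**Corollary 3.** *On the event of Theorem 2, $\|\eta_w-\bar\eta_\mu\|_\mu$ is at most $\omega_\mu(3\Delta)$ plus the right side of (1). Conversely, take any estimator $\hat\eta$ and any $t<\frac12\omega_\mu(\frac1{2\sqrt n})$. There is a reweighting $\nu$ with $\mathrm{Hel}(\mu,\nu)\le\frac1{2\sqrt n}$ such that, on $n$ samples from $\nu$, $\|\hat\eta-\bar\eta_\nu\|_\mu>t$ with probability at least $1/4$.*

Thus, at every distribution and for fixed $\delta$, unregularized minimization matches the local minimax lower bound up to the distribution-free terms in (1) and a factor $O(k\ln(en/k))$ in sample size.

For **(Q3)**, write $a(x,y)=(-yh(x))_{h\in\mathcal H}$. Call a measurable $S\subseteq\mathcal Z$ *flat* if $a(S)$ spans a finite-dimensional space, and let
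$$\rho=1-\sup\{\mu(S):S\text{ flat}\}.$$

**Theorem 4.** *Let $\ell$ be admissible and $\mathcal H$ finite or countable.*

*(i) Almost surely $k/n\to\rho$.*

*(ii) For every sample and every $t>0$, the set $\{\eta_w:\hat{\mathcal E}_n(w)\le t\}$ has $L_2(\mu)$ diameter at least $\sqrt\rho$.*

*(iii) Suppose $\rho=0$, and let $S_j$ be increasing flat sets with $\mu(S_j)\to1$. The optimal models of the conditional distributions $\mu(\cdot\mid S_j)$ converge in $L_2(\mu)$ to a model $\tilde\eta$. Almost surely, every sequence with $\hat{\mathcal E}_n(w_n)\to0$ satisfies $\eta_{w_n}\to\tilde\eta$.*

So all empirically minimizing sequences share a limit if and only if the rank of the data is $o(n)$. The consistency statement of TDS holds if and only if, in addition, $\tilde\eta=\bar\eta_\mu$.

Lastly, the finite-dimensional bound of TDS can be sharpened in its original form. The next result removes their $\ln n$ term, their prefactor depending on $\hat{\mathcal E}_n(w)$, and their extra conditions on the loss.

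**Theorem 5.** *Let $|\mathcal H|<\infty$, and let $\ell$ be a twice continuously differentiable classification loss with $\ell''>0$. There is $C=C(\mu,\mathcal H,\ell)$ such that for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $w$ satisfies*
$$\int|\eta_w-\bar\eta_\mu|\,d\mu\le\Psi\big(\hat{\mathcal E}_n(w)\big)+C\sqrt{\frac{\ln(2/\delta)}n}.$$
*If $\ell'/\ell$ is bounded on $(-\infty,0]$, as TDS assume, the first term may be replaced by $C\sqrt{\hat{\mathcal E}_n(w)}$.*

**Illustrative examples.** Partition $\mathcal X$ into countably many cells, and give each cell finitely many hypotheses supported on it. Then $\rho=0$. The risk decouples across cells, so $\tilde\eta=\bar\eta_\mu$, and unregularized minimization is consistent although the class is infinite dimensional.

The two limits can also differ. Let $\mathcal X=\{1,2,\dots\}$, $\mu(x,+1)=2^{-x}$ and $h_j=\frac12\mathbf 1_{\{j\}}-\mathbf 1_{\{j+1\}}$. Every $h_j$ has mean zero, so $w=0$ is optimal by Jensen's inequality and $\bar\eta_\mu=1/2$. But $h_1,\dots,h_j$ span all functions on $\{1,\dots,j\}$, so $\tilde\eta(\cdot,+1)=1$. Empirical minimization converges, and its limit is not the population model.

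**Sharpness.** The term $\Delta$ in (1) has the optimal dependence on dimension and sample size, including the logarithm. The Hellinger radius is optimal up to that logarithm.

**Proposition 6.** *Let $\ell$ be admissible.*

*(i) For $3\le d\le n$ there is a problem with $|\mathcal H|\le d$ in which, with probability at least $1/2$, the set $\{\eta_w:\hat{\mathcal E}_n(w)\le t\}$ has diameter at least $\frac18\sqrt{d\ln(en/d)/n}$ for every $t>0$.*

*(ii) For $n\ge2d\ge2$ there is a problem with $|\mathcal H|=d$ in which the following holds with probability at least $1/16$. There are weights $w$ with arbitrarily small $\hat{\mathcal E}_n(w)$ such that $\|\eta_w-\bar\eta_\nu\|_\mu\ge1/14$ for every reweighting with $\mathrm{Hel}(\mu,\nu)\le\frac1{20}\sqrt{d/n}$, including $\nu=\mu$.*

Whether the radius needs the logarithm is left open.

**Outline.** Section 2 constructs $\bar\eta_\mu$. Section 3 derives Theorem 2 from two lemmas and outlines Theorems 4 and 5. The appendices contain all remaining proofs.

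**Basic notation.** For a measure $\nu$ of mass at most one, $\mathcal R(w;\nu)$, $\mathcal R^*(\nu)$ and $\mathcal E(w;\nu)$ are the risk, its infimum and the excess risk. The restriction of $\nu$ to $S$ is $\nu_S=\nu(\cdot\cap S)$. The empirical measure is $\hat\mu$, and $\nu g=\int g\,d\nu$. For countable $\mathcal H$, fix a countable dense set $W_0\subseteq W$. Note that $|Aw|\le\|w\|_1$.

A differentiable classification loss has $\ell'$ continuous, $\ell'(0)>0$, and $\ell(r),\ell'(r)\to0$ as $r\to-\infty$. It is unbounded and strictly increasing where positive, so $\ell^{-1}$ is defined on $(0,\infty)$. The link is continuous and nondecreasing, has limits $0$ and $1$, and satisfies $\phi(-r)=1-\phi(r)$.

## 2 Segments: A direct route to the optimal model $\bar\eta_\mu$

TDS construct the optimal model through duality in Orlicz spaces. Here it is the limit of a Cauchy sequence, as in the construction of information projections by Csiszár (1975). The risk need not attain its infimum over $W$, but it does so over every segment, and this suffices.

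**Lemma 7.** *The function $\Psi^2$ is concave and nondecreasing. If $\ell$ is admissible, then $\Psi$ is continuous on $[0,\infty)$ and $\Psi(0)=0$.*

**Lemma 8.** *For every measure $\nu$ of mass at most one and all $w,v\in W$,*
$$\|\eta_w-\eta_v\|_\nu\le\Psi(\mathcal E(w;\nu))+\Psi(\mathcal E(v;\nu)).$$
*The same holds with $W$ replaced by a convex subset.*

Theorem 1(i) follows, as does its extension to convex subsets. If $\mathcal E(v_j)\to0$, the two lemmas show that $(\eta_{v_j})$ is Cauchy. Since $|\eta_w-\eta_v|$ does not depend on the label, the functions $\eta_{v_j}(\cdot,+1)$ converge in $L_2$ of the marginal on $\mathcal X$. Their limit defines a conditional probability model $\bar\eta_\mu$. Taking $v=v_j$ in Lemma 8 and letting $j\to\infty$ gives the bound, and the bound implies uniqueness.

## 3 Generalization via compression and conditioning

### 3.1 Warm-up: A single weight vector

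Fix $v$, and suppose the event $G=\{\hat{\mathcal E}_n(v)\le\gamma\}$ has probability at least $\alpha$. Average the empirical measure over this event to get $\nu=\mathbb E[\hat\mu\mid G]$. Excess risk is a supremum of linear functions of the measure, so $\mathcal E(v;\nu)\le\gamma$. Conditioning on $G$ costs at most $\ln(1/\alpha)$ in relative entropy, shared among $n$ coordinates, so $\mathrm{KL}(\nu\|\mu)\le\ln(1/\alpha)/n$. This is the argument of Csiszár (1984) for convex sets of measures.

Hence a vector that is nearly optimal on the sample with non-negligible probability is nearly optimal for a nearby distribution. No bound on the loss is used.

### 3.2 Proof of Theorem 2

To apply the warm-up to a vector chosen from the data, we describe a near-minimizer by $k$ sample points and $O(k\ln(en/k))$ bits. This is an approximate compression scheme in the sense of David et al. (2016) and Attias et al. (2018). Compression is normally used to show that the loss concentrates, but here a near-minimizer can have arbitrarily large population risk (Telgarsky, 2012). We combine it with conditioning instead.

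Both lemmas are in the setting of Theorem 2, with $\gamma=\ell(0)k/n$.

**Lemma 9.** *With probability at least $1-2\delta/3$, there are $v\in W$ and a reweighting $\nu$ with*
$$\hat{\mathcal E}_n(v)\le3\gamma,\qquad \mathcal E(v;\nu)\le4\gamma,\qquad \mathrm{Hel}(\mu,\nu)\le3\Delta.$$

The second lemma is a standard comparison of norms (cf. Györfi et al., 2002, Theorem 11.2), adapted to the observed rank.

**Lemma 10.** *With probability at least $1-\delta/3$, all $w,v\in W$ satisfy $\|\eta_w-\eta_v\|_\mu\le2\|\eta_w-\eta_v\|_{\hat\mu}+10\Delta$.*

Suppose both events hold, and take $v,\nu$ from Lemma 9. Lemma 10 and Lemma 8 for $\hat\mu$ give
$$\|\eta_w-\eta_v\|_\mu\le2\Psi(\hat{\mathcal E}_n(w))+2\Psi(3\gamma)+10\Delta.$$
If $|g|\le1$, the triangle inequality gives $\|g\|_\mu\le\|g\|_\nu+\mathrm{Hel}(\mu,\nu)$. So Theorem 1 for $\nu$ yields
$$\|\eta_v-\bar\eta_\nu\|_\mu\le\Psi(4\gamma)+3\Delta.$$
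Concavity of $\Psi^2$ gives $\Psi(3\gamma)\le\Psi(4\gamma)\le2\Psi(\gamma)$, and adding the two bounds proves (1). The last claim follows from Theorem 1(iv) and $k/n\le\Delta^2$. ∎

### 3.3 Proof outline for Theorems 4 and 5

A flat set splits into an easy part, where the loss can be sent to zero at no cost, and a difficult part, where a minimizer exists. This decomposition comes from Telgarsky (2012) and TDS; see also Ji and Telgarsky (2018). On a flat set, finitely many hypotheses span all the functions $Aw$, so there we may treat $w$ and $a(z)$ as vectors in some $\mathbb R^d$.

**Lemma 11.** *For flat $S$ there is a subspace $L\subseteq\mathbb R^d$ such that $D=\{z\in S:a(z)\in L\}$ has the following properties.*

*(i) $\mathcal R^*(\mu_S)=\mathcal R^*(\mu_D)$, and almost surely $\mathcal R^*(\hat\mu_S)=\mathcal R^*(\hat\mu_D)$ for all $n$.*

*(ii) Every nonzero $u\in L$ has $\mu_D(Au>0)>0$, and $\mathcal R(\cdot;\mu_D)$ attains its infimum at a point of $L$.*

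*(iii) Almost surely $\mathcal R^*(\hat\mu_S)\to\mathcal R^*(\mu_S)$.*

For Theorem 4, the main step is that the optimal empirical risk is asymptotically at most $\lim_j\mathcal R^*(\mu_{S_j})$. Empirical near-minimizers are then near-minimizers on each large $S_j$, where Lemma 8 applies.

For Theorem 5, Theorem 1 compares $\eta_w$ with the optimal model of the sample. It then remains to locate one empirical minimizer on $D$ and to apply a uniform deviation bound to the models.

## Appendix A. Proofs from Section 2

**Proof of Lemma 7.** Monotonicity is clear, and concavity follows by mixing the laws of two pairs. Concavity gives continuity on $(0,\infty)$, so it remains to show that $\Psi(\varepsilon)\to0$.

Fix $t\in(0,1/3)$, and choose $M$ with $\phi(-M)\le t$. Let $r',s'$ be $r,s$ clipped to $[-M,M]$. Clipping changes $\phi$ by at most $t$. Also $B(r',s')\le B(r,s)$, because $B(r,s)=\int_s^r(\ell'(q)-\ell'(s))\,dq$ and $\ell'$ is nondecreasing.

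If $B(r',s')=0$, then $\ell$ is affine between $r'$ and $s'$, so $\phi(r')=\phi(s')$. Hence $B\ge\beta$ for some $\beta>0$ on the compact set of pairs in $[-M,M]^2$ with $|\phi(r')-\phi(s')|\ge t$. For all $r,s$, therefore,
$$(\phi(r)-\phi(s))^2\le9t^2+B(r,s)/\beta.$$
Thus $\Psi(\varepsilon)^2\le9t^2+\varepsilon/\beta$. Let $\varepsilon\to0$ and then $t\to0$. ∎

**Proof of Lemma 8.** Let $u$ minimize $\mathcal R(\cdot;\nu)$ on the segment from $w$ to $v$. All predictors are bounded, so we may differentiate under the integral to get $\int\ell'(Au)(Aw-Au)\,d\nu\ge0$. Hence
$$\int B(Aw,Au)\,d\nu\le\mathcal R(w;\nu)-\mathcal R(u;\nu)\le\mathcal E(w;\nu).$$
Pointwise, $(\eta_w-\eta_u)^2\le\Psi(B(Aw,Au))^2$. Jensen's inequality, with any missing mass placed at $B=0$, gives $\|\eta_w-\eta_u\|_\nu\le\Psi(\mathcal E(w;\nu))$. The same holds for $v$, and the triangle inequality finishes the proof. ∎

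**Proof of Theorem 1(ii).** Only optimality remains. Take a finitely supported pair with $\mathbb EB(r,s)<\varepsilon$, and put $g=\mathbb E\,\ell'(s)(r-s)$. We realize $s$ as an optimal predictor by adding one point that cancels $g$ at almost no cost.

Given $T,\xi>0$, let $b_j=\ell^{-1}(\ell(0)+jT)$. Convexity gives $b_{j+1}-b_j\le T/\ell'(b_j)$. If $\ell'(b_{j+1})>(1+\xi)\ell'(b_j)$ held for every $j$, the sequence $(b_j)$ would be bounded, which is impossible. So there are $0\le b<b'$ with
$$\ell(b')-\ell(b)=T,\qquad \ell'(b')\le(1+\xi)\ell'(b).$$
Let $(r_*,s_*)$ be $(b',b)$ if $g<0$, and $(b,b')$ otherwise. Choose $m\in[0,1)$ with $m\ell'(s_*)(b'-b)=(1-m)|g|$. Then $m\le(1+\xi)|g|/T$. Since $B(r_*,s_*)\le\xi\ell'(s_*)(b'-b)$, also $mB(r_*,s_*)\le\xi|g|$.

Let $\mathcal X$ have one point for each value of $(r,s)$, with its probability multiplied by $1-m$, and one point of mass $m$ for $(r_*,s_*)$. Give every point the label $-1$, and let $\mathcal H$ consist of the indicators of points. Restrict the weights to the segment joining the vector of $s$-values to the vector of $r$-values.

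The derivative of the risk along this segment vanishes at the first endpoint, which is therefore optimal. The second endpoint has excess risk at most $\mathbb EB(r,s)+\xi|g|$, which is at most $\varepsilon$ for small $\xi$. Its squared error is at least $(1-m)\mathbb E(\phi(r)-\phi(s))^2$. Let $T\to\infty$, take the supremum over pairs, and use the continuity of $\Psi$. ∎

**Proof of Theorem 1(iii).** Suppose $\ell$ is affine on $[b-t,b+t]$ and $\phi(b-t)\ne\phi(b+t)$. The slope there is positive, since otherwise $\phi$ would vanish on the interval. Choose $c\in(0,1]$ with $\ell'(-cb)>0$, and $p\in(0,1/2)$ with $2p\ell'(b)=(1-2p)c\,\ell'(-cb)$.

Take three points with label $-1$ and masses $p,p,1-2p$, and hypotheses with values $(1,1,-c)$ and $(1,-1,0)$. The gradient of the risk vanishes at both $w=(b,t)$ and $w=(b,-t)$. Their models differ at the first point. ∎

**Proof of Theorem 1(iv).** For the logistic loss, $B(r,s)$ is the relative entropy of Bernoulli$(\phi(s))$ with respect to Bernoulli$(\phi(r))$. Pinsker's inequality gives $B(r,s)\ge2(\phi(r)-\phi(s))^2$.

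For the exponential loss, $(r-s)/2\le e^{(r-s)/2}-1$ gives $B(r,s)\ge(e^{r/2}-e^{s/2})^2$. In terms of $q=e^{r/2}$ the link is $q^4/(1+q^4)$. Its derivative is largest at $q^4=3/5$, where it is less than $1.07$. ∎

## Appendix B. Proofs from Section 3.2

### B.1 Proof of Lemma 9

**Codes.** A *code* $c$ consists of a set $I\subseteq\{1,\dots,n\}$ and positive integers $(m_i)_{i\in I}$ with $\sum_{i\in I} m_i\le2n^2/k_c$, where $k_c=\max\{1,|I|\}$. Put $\gamma_c=\ell(0)k_c/n$. One code has $I=\emptyset$, and the number with $|I|=j\ge1$ is
$$\binom nj\binom{\lfloor2n^2/j\rfloor}{j}\le\Big(\frac{en}j\Big)^j\Big(\frac{2en^2}{j^2}\Big)^j\le\Big(\frac{en}j\Big)^{3j}.\tag{2}$$

Since $\ell$ is Lipschitz on left half-lines, there is $\theta>0$ such that $\ell(r+\theta)\le\ell(r)+\ell(0)/n$ whenever $\ell(r)\le2n\ell(0)$.

Define a decoder $V_c:\mathcal Z^I\to W_0\cup\{0\}$ as follows. If $I$ is empty or the vectors $(a(z_i))_{i\in I}$ are linearly dependent, return $0$. Otherwise solve
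$$(Av)(z_i)=\ell^{-1}(m_i\gamma_c),\qquad i\in I,\tag{3}$$
using the first set of $|I|$ hypotheses with a nonzero minor, in a fixed enumeration. Return the first element of $W_0$ within distance $\theta$ of this solution. The map $V_c$ is measurable.

**Compression.** We claim that every sample has a code with $k_c=k$ and $\hat{\mathcal E}_n(V_c(z_I))\le3\gamma$. If the rank is zero, the empty code works.

Otherwise choose $w$ with $\hat{\mathcal E}_n(w)\le\gamma$ and $\hat{\mathcal R}_n(w)\le\ell(0)$. For all $i\le n$, set
$$m_i=\big\lfloor\ell((Aw)(z_i))/\gamma\big\rfloor+1,\qquad t_i=\ell^{-1}(m_i\gamma).$$
The space $F=\{((Av)(z_i))_{i\le n}:v\in W\}$ has dimension $k$. The polyhedron $\{f\in F:f_i\le t_i\text{ for all }i\}$ contains the vector given by $w$, and it contains no line. It therefore has a vertex $f$. At this vertex the constraints in some set $I$ of size $k$ are tight, with $(a(z_i))_{i\in I}$ linearly independent. Since
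$$\sum_{i\in I}m_i\le k+n\ell(0)/\gamma\le2n^2/k,$$
this defines a code $c$.

Every solution of (3) takes the values $f$ on the whole sample. Also $\ell(t_i)\le n\ell(0)+\gamma\le2n\ell(0)$. Hence
$$\hat{\mathcal R}_n(V_c(z_I))\le\frac1n\sum_{i=1}^n\ell(t_i+\theta)\le\hat{\mathcal R}_n(w)+\gamma+\frac{\ell(0)}n,$$
which proves the claim.

**Coarsening.** Conditioning on the exact points $z_I$ would put atoms into $\nu$, so we replace points by cells. There are finitely many decoders, each with countable range. Finitely many level sets of each carry all but an arbitrarily small probability, and each level set can be approximated in product measure by a finite union of rectangles.

Consequently there are a finite measurable partition of $\mathcal Z$ and maps $V_c'$, constant on products of its cells, such that with probability at least $1-\delta/20$ we have $V_c'(z_I)=V_c(z_I)$ for every code.

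**Conditioning.** Fix a code $c$ and cells $(C_i)_{i\in I}$, and let $v$ be the value of $V'_c$ on their product. Define
$$Q=\{z_i\in C_i\text{ for all }i\in I\},\qquad G=Q\cap\{\hat{\mathcal E}_n(v)\le3\gamma_c\},\qquad \alpha_c=\delta\Big(\frac{en}{k_c}\Big)^{-4k_c}.$$
Call $G$ *rare* if $\Pr(G)\le\alpha_c\Pr(Q)$. For a fixed code the events $Q$ are disjoint. By (2), the union of all rare events has probability at most
$$\sum_c\alpha_c\le\delta\Big(e^{-4}+\sum_{j\ge1}e^{-j}\Big)<0.61\,\delta.$$
So with probability at least $1-2\delta/3$, the sample belongs to an event $G$ that is not rare and has $k_c=k$. Fix this $G$ and its vector $v$. Then $\hat{\mathcal E}_n(v)\le3\gamma$.

Let $\nu_i$ be the law of the $i$th point of a fresh sample conditioned on $G$, and let $\nu'=\frac1n\sum_i\nu_i$. Then $\nu'\le\mu/\Pr(G)$. For every $u\in W$,
$$\mathcal R(v;\nu')-\mathcal R(u;\nu')=\mathbb E\big[\hat{\mathcal R}_n(v)-\hat{\mathcal R}_n(u)\mid G\big]\le3\gamma,$$
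so $\mathcal E(v;\nu')\le3\gamma$.

The points outside $I$ are independent of $Q$. Their joint law given $G$ therefore has density at most $\Pr(Q)/\Pr(G)\le1/\alpha_c$ with respect to $\mu^{n-|I|}$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_{i\notin I}\mathrm{KL}(\nu_i\|\mu)\le\ln(1/\alpha_c).$$
Squared Hellinger distance is convex, at most $2$, and at most the relative entropy. Thus
$$\mathrm{Hel}(\mu,\nu')^2\le\frac{2k+\ln(1/\alpha_c)}n\le6\Delta^2.$$

Finally let $\nu=(1-\beta)\nu'+\beta\mu$, where $\beta\in(0,1)$ satisfies $\beta\,\mathcal E(v;\mu)\le\gamma$. This is a reweighting. By convexity, $\mathcal E(v;\nu)\le4\gamma$ and $\mathrm{Hel}(\mu,\nu)\le3\Delta$. ∎

### B.2 Proof of Lemma 10

Treat $k\in\{1,\dots,n\}$ as fixed for now, and put $J=\lceil\sqrt{n/k}\,\rceil$ and $t=21\Delta^2$. Consider the countable class of $[0,1]$-valued functions
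$$g=\big(\lfloor J\eta_w\rfloor-\lfloor J\eta_v\rfloor\big)^2/J^2,\qquad w,v\in W_0.$$
Let $E_k$ be the event that the sample has rank at most $k$ and some $g$ has $\mu g>4\hat\mu g+2t$.

Such a $g$ has $n\mu g>42$. By Chebyshev's inequality, the empirical measure $\hat\mu'$ of an independent second sample satisfies $\hat\mu'g\ge\mu g/2$ with probability at least $1/2$. Hence $\Pr(E_k)\le2\Pr(E_k')$, where $E_k'$ is the event that the first sample has rank at most $k$ and some $g$ satisfies
$$\hat\mu'g-2\hat\mu g>t.\tag{4}$$

Fix the $2n$ points. For each $g$ and each subspace spanned by at most $k$ of their vectors $a(z)$, form the vector in $[0,1]^{2n}$ that equals $g$ at points in the subspace and $1$ elsewhere. On $E_k'$ one of these vectors satisfies (4), since we may take the span of the first sample.

There are at most $(2en/k)^k$ subspaces. On the points in one subspace, $Aw$ ranges over a space of dimension at most $k$, and the values $\lfloor J\eta_w\rfloor$ are determined by membership in at most $2nJ$ halfspaces. Any $N$ halfspaces in $\mathbb R^k$ produce at most $\sum_{j\le k}\binom Nj$ membership patterns. Using $J\le2\sqrt{n/k}$, the number of vectors is at most
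$$(2en/k)^k(2enJ/k)^{2k}\le(en/k)^{7k}.$$

Now swap the $i$th points of the two samples with probability $1/2$, independently for each $i$. If a vector has entries $b,b'$ at this pair, the pair contributes
$$X=-\tfrac12(b+b')\pm\tfrac32(b'-b)$$
to $n$ times the left side of (4). Since $(b'-b)^2\le b+b'$ and $\cosh x\le e^{x^2/2}$, we have $\mathbb Ee^{4X/9}\le1$. Markov's inequality and a union bound give
$$\Pr(E_k)\le2(en/k)^{7k}e^{-4nt/9}\le2\delta e^{-2k}.$$
These probabilities sum to less than $\delta/3$.

Outside these events, use the observed value of $k$. Rounding changes $\eta_w-\eta_v$ by at most $1/J\le\Delta$, so
$$\|\eta_w-\eta_v\|_\mu\le2\|\eta_w-\eta_v\|_{\hat\mu}+(3+\sqrt{42})\Delta.$$
Uniform continuity of $\phi$ extends this from $W_0$ to $W$. ∎

### B.3 Proof of Corollary 3

The upper bound is the triangle inequality. The lower bound is Le Cam's two-point argument. Choose a reweighting $\nu$ with $\mathrm{Hel}(\mu,\nu)\le1/(2\sqrt n)$ and $\|\bar\eta_\nu-\bar\eta_\mu\|_\mu>2t$. The total variation distance between $\mu^n$ and $\nu^n$ is at most $\sqrt n\,\mathrm{Hel}(\mu,\nu)\le1/2$. No estimate is within $t$ of both models, so the two failure probabilities sum to at least $1/2$. One of $\mu,\nu$ therefore has the stated property. ∎

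## Appendix C. Proofs from Section 3.3

### C.1 Proof of Lemma 11

Start with $L_0=\mathbb R^d$, and write $D_i=\{z\in S:a(z)\in L_i\}$. If some nonzero $u\in L_i$ has $Au\le0$ $\mu$-a.e. on $D_i$, set $L_{i+1}=L_i\cap u^\perp$. This stops after at most $d$ steps, at a subspace $L$.

At each step, $Au=0$ on $D_{i+1}$ and $Au<0$ a.e. on $D_i\setminus D_{i+1}$. Dominated convergence gives $\mathcal R(w+tu;\mu_{D_i})\to\mathcal R(w;\mu_{D_{i+1}})$ as $t\to\infty$, so the two infima agree. Almost surely the sample avoids the finitely many exceptional null sets, and then the same holds for $\hat\mu$. This proves (i).

The first claim of (ii) is the stopping condition. By compactness, $\int_D\max\{Au,0\}\,d\mu\ge c|u|$ on $L$ for some $c>0$. Since $\ell(r)\ge\ell'(0)\max\{r,0\}$, the risk on $D$ is coercive on $L$. It depends on $w$ only through the projection onto $L$, which proves (ii).

Almost surely, the convex functions $\mathcal R(\cdot;\hat\mu_D)$ converge to $\mathcal R(\cdot;\mu_D)$ on a countable dense subset of $L$, and hence uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). By convexity and coercivity of the limit, their infima are eventually attained in one fixed ball. So the infima converge, and (i) gives (iii). ∎

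### C.2 Proof of Theorem 4

**(i)** Finite unions of flat sets are flat, so there are increasing flat sets with $\mu(S_j)\to1-\rho$. Let $T$ be the complement of their union. Then $\mu(T)=\rho$, and every flat set meets $T$ in a null set.

The set of $z$ with $a(z)$ in the span of $a(z_1),\dots,a(z_{i-1})$ is flat. It is measurable because rank is determined by countably many minors. Hence, almost surely, each sample point in $T$ increases the rank, and
$$n\hat\mu(T)\le k\le1+\dim\operatorname{span}a(S_j)+n\hat\mu(S_j^c).$$
Divide by $n$, let $n\to\infty$, and then let $j\to\infty$.

**(ii)** Let $S$ be the set of $z$ with $a(z)$ in the span of the sample vectors, so $\mu(S^c)\ge\rho$. Let $(u_j)$ be dense in the unit ball of
$$K=\{u\in W:(Au)(z_i)=0\text{ for all }i\le n\}.$$
A linear functional vanishing on $K$ is a combination of the $a(z_i)$. So for each $z\notin S$, some $(Au_j)(z)$ is nonzero, and the power series $\sum_js^j(Au_j)(z)$ has only countably many zeros $s\in(0,1)$. By Fubini's theorem, some $u=\sum_js^ju_j\in K$ has $Au\ne0$ a.e. on $S^c$.

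For any $w$, the vectors $w\pm Mu$ have the same empirical risk as $w$. As $M\to\infty$, $|\eta_{w+Mu}-\eta_{w-Mu}|\to1$ a.e. on $S^c$.

**(iii)** The numbers $R_j=\mathcal R^*(\mu_{S_j})$ increase to a limit $R_\infty\le\ell(0)$. Always $\mathcal R^*(\hat\mu)\le\ell(0)$. If the whole sample lies in $S_j$, then also $\mathcal R^*(\hat\mu)\le\mathcal R(w;\hat\mu_{S_j})$ for every $w$. Hence
$$\mathbb E\,\mathcal R^*(\hat\mu)\le R_j+n\ell(0)\mu(S_j^c).$$
Letting $j\to\infty$ gives $\mathbb E\,\mathcal R^*(\hat\mu)\le R_\infty$ for each $n$.

The array $\inf_w\sum_{m<i\le n}\ell((Aw)(z_i))$ is superadditive, lies in $[0,(n-m)\ell(0)]$, and is a stationary function of an i.i.d. sequence. By the theorem of Kingman (1968), $\mathcal R^*(\hat\mu)$ converges almost surely to the supremum of its expectations. This limit is at most $R_\infty$.

Choose deterministic $v_j$ with $\mathcal E(v_j;\mu_{S_j})\le1/j$. Work on the probability-one event on which the preceding limit holds, together with the following:

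- for every $j$, Lemma 11(iii) holds for $S_j$, and the strong law holds for $\mathcal R(v_j;\hat\mu_{S_j})$ and $\hat\mu(S_j)$;
- the conclusion of Lemma 10 holds with $\delta=n^{-2}$ for all large $n$, by the Borel–Cantelli lemma;
- $\Delta\to0$ for this choice of $\delta$, by part (i).

If $\hat{\mathcal E}_n(w_n)\to0$, then
$$\limsup_n\mathcal E(w_n;\hat\mu_{S_j})\le R_\infty-R_j,\qquad \limsup_n\mathcal E(v_j;\hat\mu_{S_j})\le1/j.$$
Lemma 8 for $\hat\mu_{S_j}$ and Lemma 10 give
$$\limsup_n\|\eta_{w_n}-\eta_{v_j}\|_\mu\le2\Psi(R_\infty-R_j)+2\Psi(1/j)+2\sqrt{\mu(S_j^c)}=:b_j,$$
and $b_j\to0$. Such sequences $(w_n)$ exist, so $\|\eta_{v_i}-\eta_{v_j}\|_\mu\le b_i+b_j$. Thus $\eta_{v_j}$ converges to a deterministic model $\tilde\eta$, and every such sequence has $\eta_{w_n}\to\tilde\eta$.

Finally, by Lemma 8, any version of the optimal model of $\mu(\cdot\mid S_j)$ is within $\Psi(1/j)+\sqrt{\mu(S_j^c)}$ of $\eta_{v_j}$. These models therefore converge to $\tilde\eta$ as well. ∎

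### C.3 Proof of Theorem 5

Constants $C,\lambda>0$ depend only on $(\mu,\mathcal H,\ell)$, and $C$ may change between uses. Put $s=\sqrt{\ln(2/\delta)/n}$. The error never exceeds one, so we may assume that $s$ is below any given constant.

Apply Lemma 11 with $S=\mathcal Z$. For $\nu=\mu$, and almost surely for $\nu=\hat\mu$,
$$\mathcal E(w;\nu)=\mathcal E(w;\nu_D)+\mathcal R(w;\nu_{D^c}).\tag{5}$$
Both terms vanish along a minimizing sequence. Since $\ell>0$, this forces $Aw\to-\infty$ in measure on $D^c$, so $\bar\eta_\nu=1$ $\nu$-a.e. there. By Lemma 8, $\bar\eta_\nu=\eta_u$ $\nu$-a.e. on $D$ for any minimizer $u$ of $\mathcal R(\cdot;\nu_D)$.

Let $\bar w\in L$ minimize $\mathcal R(\cdot;\mu_D)$, and let $\hat F$ be the restriction of $\mathcal R(\cdot;\hat\mu_D)$ to $L$. The matrix $\Sigma=\int_Daa^\top d\mu$ is positive definite on $L$ by Lemma 11(ii). The gradient $\nabla\hat F(\bar w)$ is an average of bounded vectors with mean zero. Apply Hoeffding's inequality entrywise. For small $s$, with probability at least $1-\delta/2$,
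$$\int_Daa^\top d\hat\mu\succeq\Sigma/2,\qquad |\nabla\hat F(\bar w)|\le Cs.$$
Then $\hat F$ is $\lambda$-strongly convex on the ball of radius $2$ about $\bar w$. It therefore has a minimizer $\hat w$ with $|\hat w-\bar w|\le Cs\le1$. (If $L=\{0\}$, take $\hat w=0$.) Since $\phi$ is continuously differentiable, $|\bar\eta_{\hat\mu}-\bar\eta_\mu|\le Cs$ at every sample point.

Next, write
$$|\eta_w-\bar\eta_\mu|=\int_0^1\big|\mathbf 1[\eta_w>t]-\mathbf 1[\bar\eta_\mu>t]\big|\,dt.$$
For each $t$, the integrands are indicators of symmetric differences of halfspaces with one fixed set. They form a class of VC dimension at most $|\mathcal H|+1$. A class of VC dimension $V$ has expected uniform deviation $O(\sqrt{V/n})$ (Boucheron et al., 2005, Section 3). Integrate over $t$ and apply the bounded differences inequality. With probability at least $1-\delta/2$,
$$\sup_w(\mu-\hat\mu)|\eta_w-\bar\eta_\mu|\le Cs.$$
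On both events, $\int|\eta_w-\bar\eta_\mu|\,d\mu\le\|\eta_w-\bar\eta_{\hat\mu}\|_{\hat\mu}+Cs$. Theorem 1 for $\hat\mu$ gives the first claim.

For the second claim, let $u$ be the projection of $w$ onto $L$, and let $q=\min\{1,|u-\hat w|\}$. Strong convexity near $\hat w$, and convexity beyond, give $\mathcal E(w;\hat\mu_D)\ge\lambda q^2/2$. Also $|\eta_w-\eta_{\hat w}|\le Cq$ on $D$.

On $D^c$ the error is $\phi(Aw)$. We have $\phi(r)\le\ell'(r)/\ell'(0)\le C\ell(r)$ for $r\le0$, and $\phi(r)\le\ell(r)/\ell(0)$ for $r>0$. By (5), $\|\eta_w-\bar\eta_{\hat\mu}\|_{\hat\mu}^2\le C\hat{\mathcal E}_n(w)$. ∎

## Appendix D. Proof of Proposition 6

All labels are $+1$ in both constructions.

**(i)** This is a coupon-collector construction of the kind used for consistent classifiers by Auer and Ortner (2007). Let
$$m=\lfloor d/3\rfloor\ge d/5,\qquad s=n/m\ge en/d,\qquad N=\lceil4s/\ln s\rceil\le5s/\ln s.$$
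Take $m$ disjoint circles with $N$ equally spaced points each, and let $\mu$ be uniform on the $mN$ points. Each circle carries its own three hypotheses $1,\cos\theta,\sin\theta$, which vanish on the other circles.

A given point is missed with probability $(1-1/(mN))^n\ge e^{-2s/N}\ge s^{-1/2}$. The number missed on one circle thus has mean at least $4\sqrt s/\ln s>4$. Its variance is at most its mean, because misses are pairwise negatively correlated. By Chebyshev's inequality, a circle has no missed point with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half the circles have a missed point.

On each such circle choose a missed angle $\theta_0$ and use the predictor $\cos(\pi/N)-\cos(\theta-\theta_0)$. It is negative at $\theta_0$ and positive at all other points. On the remaining circles use the constant $1$. Both this predictor and the constant predictor $1$ are positive on the sample, so their large multiples have empirical risk tending to zero. The squared distance between their models tends to at least
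$$\frac1{2N}\ge\frac{\ln s}{10s}\ge\frac{d\ln(en/d)}{50n}.$$

**(ii)** Put $p=d/n\le1/2$ and $s=p/(1-p)\le1$. For each $j\le d$, take a common point of mass $(1-p)/d$ and a rare point of mass $1/n$. Let $h_j$ equal $s$ at the $j$th common point, $-1$ at the $j$th rare point, and $0$ elsewhere.

Suppose a reweighting $\nu$ has density $\beta_j$ at the $j$th common point and $\alpha_j$ at the $j$th rare point. Its risk has a minimizer $u$, which satisfies $\alpha_j\ell'(u_j)=\beta_j\ell'(-su_j)$. If $u_j>0$, then $\ell'(su_j)/\ell'(-su_j)\le\beta_j/\alpha_j$. So $\bar\eta_\nu=\phi(su_j)\le2/3$ at the common point unless $\beta_j>2\alpha_j$.

In that exceptional case, either $\beta_j>\sqrt2$ or $\alpha_j<1/\sqrt2$. Both points have mass at least $1/n$, so the pair contributes at least $(1-2^{-1/4})^2/n\ge1/(40n)$ to $\mathrm{Hel}(\mu,\nu)^2$. If $\mathrm{Hel}(\mu,\nu)^2\le d/(400n)$, at most $d/10$ indices are exceptional.

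Each rare point is missed with probability $(1-1/n)^n\ge1/4$. Hence at least $d/5$ of them are missed with probability at least $1/16$. For these indices, increasing $w[h_j]$ does not increase the empirical risk. Starting from any near-minimizer, we can therefore make $\eta_w\ge0.99$ at the corresponding common points. For every $\nu$ as above, at least $d/10$ of these indices are not exceptional, and so
$$\|\eta_w-\bar\eta_\nu\|_\mu^2\ge\frac d{10}\cdot\frac1{2d}\cdot\Big(0.99-\frac23\Big)^2>\frac1{14^2}.\qquad∎$$
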